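\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Li}{Li}
\newcommand{\ur}{\underline{r}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{On the User Capacity of the Gaussian Broadcast Channel Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With dirty paper coding and enough power, a transmitter with $t$ antennas can give any number of receivers any signal-to-interference-plus-noise ratio (SINR). This paper asks how many receivers can be served when they choose their covariance matrices \textit{selfishly}, at a normalized equilibrium of the broadcast channel game of Yerramalli, Jain and Mitra. For equal or nonincreasing equilibrium weights, on every channel and at every power, the SINRs of all streams other than the $t$ strongest sum to less than $2t-1$. This constant is optimal. The number of equally weighted receivers that can reach SINR $\beta$ on the most favorable channel is determined to within one: it lies between $\lfloor x\rfloor-1$ and $\lceil x\rceil-1$, where $x=t+(2t-1)/\beta$. If the weights differ by a factor of at most $\rho$, the streams other than the $t$ strongest carry at most $t\,g(\rho)$ nats, for an explicit function $g(\rho)\le 2+\log\rho$ that is optimal as $t\to\infty$. The equal-weight equilibrium is also computed for large i.i.d.\ Rayleigh channels with single-antenna receivers and a sum power constraint.
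\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a multiple-input multiple-output (MIMO) Gaussian \textbf{broadcast channel} (GBC) in which each receiver selects the covariance matrix of its own signal, and all receivers share one covariance or sum power constraint. Yerramalli, Jain and Mitra \cite{YJM12} introduced this game and proposed Rosen's normalized equilibrium (NoE) \cite{Rosen65}, which depends on a vector of weights, as its operating point. \textit{Our aim is to find how many receivers can obtain a prescribed quality of service at such an operating point when power is unlimited.} The answer bounds the load that any admission rule can accept in a system that operates at a NoE.

Without selfish behavior the question is classical. Viswanath, Anantharam and Tse \cite{VAT99} showed that $K$ users of a code division system with $t$ dimensions and linear receivers can all reach signal-to-interference-plus-noise ratio (SINR) $\beta$, for some sequences and powers, if and only if $K<t+t/\beta$. They called this limit the \textit{user capacity}. The limit disappears under successive cancellation (see \cite{Guess03} for sequence design in that setting) and under dirty paper coding (DPC) \cite{WSS06}. The interference is then triangular, so the powers can be chosen one after another to meet any targets.

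Work on the broadcast game has addressed other questions. Existence of NoEs, and uniqueness for aligned and degraded channels with nonincreasing weights, are treated in \cite{YJM12}. The sequel \cite{YJM13} considers Pareto optimality and a duality with the multiple access channel. The efficiency of equilibria under a general shared constraint is studied in \cite{Kulkarni19}. The closest phenomenon that we know of occurs in the multi-antenna interference channel, where selfish transmitters use matched filters and the rates saturate at high power \cite{LJ08}. To our knowledge, the user capacity of the broadcast game has not been considered.

We obtain the following results for the game with DPC. (1) We characterize the lists of stream SINRs that occur at a NoE of some channel with $t$ transmit antennas. (2) For nonincreasing weights, we prove that the SINRs beyond the $t$ largest sum to less than $2t-1$, and that no smaller constant works. Selfishness therefore makes the user capacity finite again. (3) For equal weights we find the user capacity to within one receiver, for every $t$ and $\beta$. The term $t/\beta$ of \cite{VAT99} is replaced by $(2t-1)/\beta$. (4) For general weights we bound the rate carried beyond the $t$ strongest streams, with the optimal constant per antenna as $t\to\infty$. It follows that the weights must be spread exponentially in the load $K/t$. (5) We show that aligned and degraded channels, and large i.i.d.\ Rayleigh channels under a sum power constraint, fall short of the equal-weight user capacity.

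Section \ref{sec:model} recalls the game and defines its user capacity. Section \ref{sec:main} contains the results and their proofs, and Section \ref{sec:conc} closes the paper.

\section{Signal Model and Preliminaries}
\label{sec:model}
This section fixes the notation and records the one matrix result that we quote. Signals are complex, although the proofs apply equally to real signals. Logarithms are natural and $x_+=\max(x,0)$.

\subsection{The broadcast channel game}
The transmitter sends a sum of $K$ independent Gaussian vectors with $t\times t$ covariance matrices $Q_k\succeq0$. Receiver $k$ has any number of antennas, channel matrix $H_k$ and noise covariance $N_k\succ0$. Write $S_k=Q_1+\dots+Q_k$. The shared constraint is either $S_K\preceq{\bf S}$ or $\Tr S_K\le P_{tot}$ with $P_{tot}>0$. The word \textit{channel} includes the choice of this constraint.

Under DPC with encoding order $(K,\dots,1)$, put
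\begin{equation}
Y_k=N_k+H_kS_kH_k^H,\qquad M_k=Y_k-H_kQ_kH_k^H.
\label{e:YM}
\end{equation}
Receiver $k$ controls $Q_k$ and has utility $v_k=\log(|Y_k|/|M_k|)$. Under linear precoding, $S_K$ replaces $S_k$ in (\ref{e:YM}). We assume DPC unless linear precoding is mentioned.

\subsection{Normalized equilibrium points}
\begin{mydef}[\cite{Rosen65,YJM12}]
Given positive weights $\ur=(r_1,\dots,r_K)$, a feasible tuple $Q$ is a \textbf{NoE} if $P=Q$ maximizes $\sum_k r_kv_k(P_k,Q_{-k})$ over all feasible tuples $P$.
\end{mydef}

A NoE exists for every $\ur$ \cite{YJM12}. If ${\bf S}$ is singular, we restrict the transmit space to its range, so that Slater's condition holds. A feasible $Q$ is then a NoE if and only if there are matrices $D,L_k\succeq0$ with
\begin{equation}
r_kH_k^HY_k^{-1}H_k+L_k=D,\qquad L_kQ_k=0,
\label{e:KKT}
\end{equation}
and $D$ is complementary to the shared constraint. For the covariance constraint this means $\Tr D({\bf S}-S_K)=0$. For the sum power constraint it means that $D$ is a multiple of $I$ which vanishes if $\Tr S_K<P_{tot}$.

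We measure the weights by their \textit{spread}
\begin{equation}
\rho(\ur)=\max_{j\le k}\,r_k/r_j .
\end{equation}
Thus $\rho(\ur)=1$ exactly when $r_1\ge\dots\ge r_K$, the range of weights in the $K$-receiver uniqueness result of \cite{YJM12}.

\subsection{Streams and user capacity}
Each nonzero eigenvalue of $M_k^{-1}H_kQ_kH_k^H$, counted with multiplicity, is the SINR of one \textit{stream} of receiver $k$. A stream with SINR $\beta$ has rate $\log(1+\beta)$, and $v_k$ is the sum of the rates of the streams of receiver $k$. A single-antenna receiver has at most one stream, with the usual SINR. We list the SINRs of all streams of all receivers as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$.

\begin{mydef}
For $\beta>0$, the \textbf{user capacity} $U(t,\beta)$ is the supremum of the number of streams with SINR at least $\beta$, over all channels with $t$ transmit antennas and all their NoEs with equal weights. The same quantity for linear precoding is $U_{\rm lin}(t,\beta)$.
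\end{mydef}

The channel is optimized here, just as the sequences are in \cite{VAT99}. Proposition \ref{p:char} will show that the definition is unchanged if we count single-antenna receivers instead of streams.

We use the following converse of Weyl's interlacing inequalities. It was applied to sequence design in \cite{Sundaresan04} and underlies the eigenstep construction of frames in \cite{CFMPS11}.

\begin{lemma}[\cite{Sundaresan04,CFMPS11}]
\label{l:weyl}
Let $V$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_t$, and let $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_t'\ge\lambda_t$. Then $V+ww^H$ has eigenvalues $\lambda_1',\dots,\lambda_t'$ for some vector $w$.
\end{lemma}

\section{The SINRs at Normalized Equilibrium Points}
\label{sec:main}

\subsection{Characterization of the equilibrium SINRs}
We first eliminate the channel from the problem. Throughout, an SINR $\beta$ is represented by $c=\beta/(1+\beta)\in(0,1)$.

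\begin{mydef}
A sequence $(u_i,\omega_i,c_i)_{i=1}^n$ of unit vectors $u_i\in\mathbb C^t$, weights $\omega_i>0$ and numbers $c_i\in(0,1)$ is \textbf{admissible} if, for every $i$,
\begin{equation}
u_i^HW_iu_i<\omega_i,\quad\text{where } W_i=\sum_{j\le i}\omega_jc_ju_ju_j^H.
\label{e:adm}
\end{equation}
\end{mydef}

\begin{prop}
\label{p:char}
(a) List the streams of a NoE in the order of their receivers. Let stream $i$ have SINR $c_i/(1-c_i)$, and let $\omega_i$ be the weight of its receiver. Then $(u_i,\omega_i,c_i)$ is admissible for some unit vectors $u_i$.

(b) Every admissible sequence arises in this way from a channel with $n$ single-antenna receivers, under either type of constraint.

For linear precoding, both statements hold with $u_i^HW_nu_i<\omega_i$ in place of (\ref{e:adm}).
\end{prop}
\begin{IEEEproof}
(a) Factor $Q_k=BB^H$. Multiplying $B$ on the right by a unitary matrix, we may assume that $\Gamma=B^HH_k^HM_k^{-1}H_kB$ is diagonal. Its nonzero entries are the SINRs of receiver $k$. The matrix inversion lemma and (\ref{e:KKT}) give
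\begin{align*}
B^HH_k^HY_k^{-1}H_kB&=\Gamma(I+\Gamma)^{-1},\\
DB&=r_kH_k^HY_k^{-1}H_kB .
\end{align*}
Let $b$ be a column of $B$, let $\beta$ be the corresponding entry of $\Gamma$, and put $c=\beta/(1+\beta)$, $w=D^{1/2}b$ and $z=Y_k^{-1}H_kb$. Then $z^HY_kz=c$, $Db=r_kH_k^Hz$, and
\begin{equation}
\|w\|^2=b^HDb=r_kc .
\label{e:cost}
\end{equation}
Columns with $\beta=0$ thus have $w=0$. If $\beta>0$, then $z\ne0$ and
\[
w^HD^{1/2}S_kD^{1/2}w=r_k^2\,z^H(Y_k-N_k)z<r_k^2c=r_k\|w\|^2 .
\]
Assign $u=w/\|w\|$ to this stream. The matrix $D^{1/2}S_kD^{1/2}$ is the sum of $ww^H$ over the streams of receivers $1,\dots,k$. It therefore dominates $W_i$ for each stream $i$ of receiver $k$, and (\ref{e:adm}) follows.

(b) Take $r_i=\omega_i$, $H_i=u_i^H$, $N_i=\omega_i-u_i^HW_iu_i>0$ and $Q_i=\omega_ic_iu_iu_i^H$, with ${\bf S}=W_n$ or $P_{tot}=\Tr W_n$. Then $Y_i=\omega_i$, so (\ref{e:KKT}) holds with $D=I$ and $L_i=I-u_iu_i^H$. The constraint is tight, and receiver $i$ has SINR $c_i/(1-c_i)$.

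For linear precoding, replace $S_k$ by $S_K$ and $W_i$ by $W_n$ in both arguments.
\end{IEEEproof}

\begin{lemma}
\label{l:reduce}
A sequence remains admissible if terms are deleted, if some $c_i$ are lowered, or if every $\omega_i$ is replaced by $\omega_i/\min_{j\le i}\omega_j$. In particular, the sequence of a NoE may be assumed to have all its weights in $[1,\rho(\ur)]$.
\end{lemma}
\begin{IEEEproof}
Condition (\ref{e:adm}) reads
\begin{equation}
c_i+\sum_{j<i}\frac{\omega_j}{\omega_i}\,c_j\,|u_j^Hu_i|^2<1 .
\label{e:adm2}
\end{equation}
None of the three operations increases the left side.
\end{IEEEproof}

\subsection{A sharp bound for nonincreasing weights}
Any $t$ SINRs can be obtained with orthogonal vectors. The next result limits all the others.

\begin{prop}
\label{p:sum}
If $r_1\ge\dots\ge r_K$, then every NoE of every channel with $t$ transmit antennas satisfies
\begin{equation}
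\sum_{i>t}\beta_{(i)}<2t-1 .
\label{e:main}
\end{equation}
\end{prop}
\begin{IEEEproof}
Assume that there are $n>t$ streams. By Lemma \ref{l:reduce} we may take all $\omega_i=1$ and lower the $t$ largest $c_i$ to the $t$-th largest value, which we write as $1-\kappa$. This does not change the left side of (\ref{e:main}). Put $s_i=c_1+\dots+c_i$. If $s_n<\kappa$, the SINRs sum to at most $s_n/\kappa<1$ and we are done. Hence assume $s_n\ge\kappa$.

Let $\ell=1+\kappa$ and $\nu_i=1-u_i^HW_iu_i>0$. Since $W_{i-1}=W_i-c_iu_iu_i^H$,
\begin{equation}
\Tr W_i^2-\Tr W_{i-1}^2=2c_i\,u_i^HW_iu_i-c_i^2 .
\label{e:step}
\end{equation}
Summing over $i$ and using $\Tr W_n=s_n$, we get
\begin{equation}
\sum_i c_i(2\kappa+c_i)=t\ell^2-\Tr(\ell I-W_n)^2-2\sum_ic_i\nu_i .
\label{e:energy}
\end{equation}

The last stream controls the second term on the right:
\[
\Tr(\ell I-W_n)^2\ge(\ell-u_n^HW_nu_n)^2>\kappa^2 .
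\]
The first streams control the third term. Let $m$ be the first index with $s_m\ge\kappa$. Then $s_m<1$, because $c_m\le1-\kappa$. As $\nu_i\ge1-s_i$,
\begin{align*}
2\sum_ic_i\nu_i&\ge2\sum_{i\le m}c_i(1-s_i)=2s_m-s_m^2-\sum_{i\le m}c_i^2\\
&\ge s_m(\ell-s_m)=\kappa+(s_m-\kappa)(1-s_m)\ge\kappa .
\end{align*}

So the left side of (\ref{e:energy}) is less than $t\ell^2-\kappa\ell$. Each of the $t$ strongest streams contributes $(1-\kappa)\ell$ to it. The remaining streams therefore contribute less than $(2t-1)\kappa\ell$. Finally, for $0<c\le1-\kappa$,
\[
(1-c)(2\kappa+c)-\kappa\ell=(1-\kappa-c)(\kappa+c)\ge0 .
\]
Thus each remaining stream contributes at least $\kappa\ell$ times its SINR, which proves (\ref{e:main}).
\end{IEEEproof}

The second moment argument is that of Welch \cite{Welch74}. When all SINRs equal $\beta$, his bound combined with (\ref{e:adm2}) already gives $n<t+2t/\beta$. The two boundary estimates produce the exact constant, as we now show.

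\subsection{User capacity}
\begin{prop}
\label{p:cap}
Let $t\ge1$, $\beta>0$ and $x=t+(2t-1)/\beta$. Then
\begin{equation}
\lfloor x\rfloor-1\le U(t,\beta)\le\lceil x\rceil-1 .
\label{e:cap}
\end{equation}
In particular, $U(t,\beta)=x-1$ if $x$ is an integer. For every $t$, the constant in (\ref{e:main}) is optimal.
\end{prop}
\begin{IEEEproof}
If $K>t$ streams have SINR at least $\beta$, then $(K-t)\beta<2t-1$ by (\ref{e:main}). This gives the upper bound.

For the lower bound, let $K\le x-1$, $c=\beta/(1+\beta)$ and $h=1-c/2$. The assumption on $K$ is equivalent to
\begin{equation}
Kc\le2h(t-1)+1-c .
\label{e:Kc}
\end{equation}
We need an admissible sequence of length $K$ with $\omega_i=1$ and $c_i=c$. If $t=1$ or $K=1$, then $Kc<1$ and any unit vectors will do. Let $t,K\ge2$.

\textit{Step 1: a path of spectra.} We move a sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ from zero in stages. Stage $0$ raises $\lambda_1$ to $h$. In stage $j\ge1$ the first $j-1$ coordinates equal $2h$, those after $j+1$ are zero, and
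\[
(\lambda_j,\lambda_{j+1})=h\,(1+\sin\theta,\;1-\cos\theta),\qquad 0\le\theta\le\pi/2 .
\]
Parametrize the path by $s=\sum_j\lambda_j$, so that stage $j\ge1$ occupies $(2j-1)h\le s\le(2j+1)h$. The coordinates are ordered, and each is nondecreasing in $s$. The quantity
\[
E(\lambda)=\sum_j\lambda_j(2h-\lambda_j)
\]
increases to $h^2$ in stage $0$ and is constant afterwards.

The coordinate $\lambda_1$ reaches $c$ at the point $(c,a,0,\dots)$, at time $s=a+c$. Here $a=0$ if $c\le2/3$, and $a=h-\sqrt{2c(1-c)}$ otherwise. In both cases $a<c/2$. The coordinate $\lambda_t$ reaches $1-c$ in stage $t-1$, when $h\cos\theta=c/2$, at time
\[
s^*=2h(t-1)+\sqrt{1-c}-c/2 .
\]
Until then only the first $t$ coordinates can be nonzero. By (\ref{e:Kc}),
\begin{equation}
a+(K-1)c<s^* .
\label{e:room}
\end{equation}

\textit{Step 2: interlacing.} We claim that $\lambda_{j+1}(s+c)\le\lambda_j(s)$ for all $j$ and all $s\ge a+c$. For $s\ge h$ this follows from $c<2h$ and $\lambda_{j+1}(s+2h)=\lambda_j(s)$. For $s<h$ we have $c<h$. Then at most two coordinates are nonzero at time $s+c$, and $\lambda_2(s+c)\le(s+c-h)_+\le s=\lambda_1(s)$.

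\textit{Step 3: the vectors.} Put $V_1=\diag(c,a,0,\dots,0)$ and $u_1=e_1$. For $2\le k\le K-1$, Lemma \ref{l:weyl} gives a vector $u_k$ such that $V_k=V_{k-1}+cu_ku_k^H$ has spectrum $\lambda(a+kc)$. Comparing traces shows that $\|u_k\|=1$. By the identity (\ref{e:step}) for $V_k$, this step changes $E$ by $2c(1-u_k^HV_ku_k)$. Since $E$ does not decrease, $u_k^HV_ku_k\le1$.

Let $u_K$ be a unit eigenvector for the smallest eigenvalue of $V_{K-1}$, and put $V_K=V_{K-1}+cu_Ku_K^H$. That eigenvalue is at most $1-c$ by (\ref{e:room}), so $u_K^HV_Ku_K\le1$. As $W_k=V_k-ae_2e_2^H\preceq V_k$, we have $u_k^HW_ku_k\le1$ for all $k\le K$.

\textit{Step 4: strictness.} The construction used the size of $K$ only through (\ref{e:room}), and both sides of (\ref{e:room}) are continuous in $c$. We may therefore carry it out with a slightly larger $c'$. Keeping the vectors and lowering $c'$ to $c$ gives (\ref{e:adm}). Proposition \ref{p:char}(b) now supplies a NoE with $K$ receivers at SINR $\beta$.

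For $K=\lfloor x\rfloor-1$ we have $(K-t)\beta>2t-1-2\beta$. Letting $\beta\to0$ proves the last assertion.
\end{IEEEproof}

\begin{cor}
\label{c:lin}
We have $U_{\rm lin}(t,\beta)=\lceil t+t/\beta\rceil-1$, and hence
\[
\lim_{t\to\infty}\frac{U(t,\beta)}{t}=1+\frac2\beta=\lim_{t\to\infty}\frac{U_{\rm lin}(t,\beta/2)}{t}.
\]
\end{cor}
\begin{IEEEproof}
The first formula is the limit of \cite{VAT99}, and we check that it holds at equilibrium. Let $W_n^+$ be the pseudoinverse of $W_n$. By the Cauchy--Schwarz inequality, $u_i^HW_nu_i<\omega_i$ implies $\omega_iu_i^HW_n^+u_i>1$. Thus $\sum_ic_i<\Tr W_n^+W_n\le t$.

Conversely, let $K\ge t$ and $Kc<t$, where $c=\beta/(1+\beta)$. A tight frame of $K$ unit vectors gives $W_K=(Kc/t)I$, so Proposition \ref{p:char}(b) applies. The limits follow from this formula and (\ref{e:cap}).
\end{IEEEproof}

In terms of user capacity, DPC is therefore worth a factor of two in SINR (3 dB) to equally weighted selfish receivers of a large array.

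\subsection{General weights}
More streams can be served by giving larger weights to the receivers that see more interference. To quantify this, define the \textit{residual rate} $R_{\rm res}=\sum_{i>t}\log(1+\beta_{(i)})$ and the function
\begin{equation}
g(\rho)=\begin{cases}(1+\rho)^2/(2\rho),&1\le\rho\le3,\\ 4-4/\rho,&3\le\rho\le4,\\ 3+\log(\rho/4),&\rho\ge4.\end{cases}
\end{equation}
We replace the second moment by a general spectral potential.

\begin{lemma}
\label{l:pot}
Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, convex and nonincreasing. Every admissible sequence satisfies
\[
\sum_i\int_{(1-c_i)\omega_i}^{\omega_i}\phi(x)\,dx\le t\int_0^\infty\phi(x)\,dx .
\]
\end{lemma}
\begin{IEEEproof}
Let $\Phi(x)=\int_0^x\phi$ and $W(\tau)=W_{i-1}+\tau u_iu_i^H$. By Jensen's inequality for the spectral measure of $u_i$, and then by (\ref{e:adm}),
\begin{align*}
\frac{d}{d\tau}\Tr\Phi(W(\tau))&=u_i^H\phi(W(\tau))u_i\\
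&\ge\phi(u_i^HW(\tau)u_i)\ge\phi((1-c_i)\omega_i+\tau).
\end{align*}
Integrate over $0\le\tau\le\omega_ic_i$, sum over $i$, and use $\Tr\Phi(W_n)\le t\int_0^\infty\phi$.
\end{IEEEproof}

\begin{prop}
\label{p:g}
If $\rho(\ur)\le\rho$, then every NoE of every channel with $t$ transmit antennas satisfies $R_{\rm res}\le t\,g(\rho)$.
\end{prop}
\begin{IEEEproof}
As before, assume that there are more than $t$ streams, that $\omega_i\in[1,\rho]$, and that the $t$ largest $c_i$ equal $1-\kappa$. These $t$ streams have rate $R=-\log\kappa$.

We choose $\phi$ as follows.
\begin{itemize}
\item For $\rho\le3$, let $\phi(x)=(1+\rho-x)_+/\rho$.
\item For $3<\rho<4$, let $\phi$ be linear on $[0,2]$ and on $[2,2\rho-2]$, with $\phi(1)=1$, $\phi(2)=2/\rho$, and $\phi=0$ from $2\rho-2$ on. Then $\phi(\rho)=1/\rho$ and $\phi(2)>1/2$. The two slopes satisfy $-(\rho-2)/\rho<-1/(\rho(\rho-2))$.
\item For $\rho\ge4$, let $\phi(x)$ equal $(3-x)/2$ on $[0,2]$, $1/x$ on $[2,\rho/2]$, and $(3\rho-2x)_+/\rho^2$ afterwards.
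\end{itemize}
In each case $\phi$ is convex and nonincreasing, $\int_0^\infty\phi=g(\rho)$, and $\phi\ge1$ on $[0,1]$. Also $\phi(x)\ge1/x$ on $[1,\rho]$, since $1/x$ lies below its chords.

Below $x=1$ we need a correction. With $\ell=1+\kappa$, let
\[
\psi(x)=\frac{2R}{\ell}\Big(1-\frac x\ell\Big)_+,\qquad\int_0^\infty\psi=R .
\]
We claim that $F(y)=\int_y^1(\psi(x)+1-1/x)\,dx$ is nonnegative for $\kappa\le y\le1$. The integrand is concave on $[\kappa,1]$ and positive at $1$. It thus changes sign at most once, from negative to positive, and $F$ attains its minimum at an endpoint. Now $F(1)=0$ and
\[
F(\kappa)=\frac{(1-\kappa)R}{\ell}+1-\kappa-R=\frac{2\kappa}{\ell}(\sinh R-R)\ge0 .
\]

Each interval $J_i=[(1-c_i)\omega_i,\omega_i]$ has its left endpoint at least $\kappa$ and its right endpoint in $[1,\rho]$. Therefore
\[
\int_{J_i}(\phi+\psi)\ge\int_{J_i}\frac{dx}{x}=-\log(1-c_i),
\]
which is the rate of stream $i$. Lemma \ref{l:pot}, applied to $\phi+\psi$, gives $tR+R_{\rm res}\le t\,(g(\rho)+R)$.
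\end{IEEEproof}

\begin{prop}
\label{p:gsharp}
Let $\rho\ge1$ and $g'<g(\rho)$. For all large $t$ there is a channel with $t$ transmit antennas and single-antenna receivers that has a NoE with weights in $[1,\rho]$ and $R_{\rm res}\ge t\,g'$.
\end{prop}
\begin{IEEEproof}
\textit{Step 1: moves.} A \textit{move at weight $\omega$} is a continuous, coordinatewise nondecreasing path $\lambda$ in $[0,\infty)^t$ along which the Euclidean distance $\|\lambda-\omega\one\|$ does not increase. Its \textit{gain} is the increase of $\sum_j\lambda_j$ divided by $\omega$. Consider finitely many consecutive moves that start at $0$, have weights in $[1,\rho]$, and have total gain $G$. We show that residual rates arbitrarily close to $G$, or larger, occur.

Fix $0<\epsilon<1$ and cut the moves into steps from $\lambda$ to $\lambda+\delta p$, where $p$ is a probability vector and $0<\delta\le\epsilon$. Expanding $\|\lambda+\delta p-\omega\one\|^2\le\|\lambda-\omega\one\|^2$ gives $p^T\lambda<\omega$. For this step use the $2^t$ vectors $u=(\pm\sqrt{p_1},\dots,\pm\sqrt{p_t})^T$, counted with multiplicity, each with weight $\omega$ and $\omega c=2^{-t}\delta$. They take $W$ from $\diag\lambda$ to $\diag(\lambda+\delta p)$, and each satisfies
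\[
u_i^HW_iu_i\le p^T\lambda+\delta<(1+\epsilon)\omega .
\]
Dividing every $c_i$ by $1+\epsilon$ makes the whole sequence admissible. Each stream has rate at least $c_i$, and $c_i\le\epsilon$. Proposition \ref{p:char}(b) thus gives a NoE with $R_{\rm res}\ge G/(1+\epsilon)-t\epsilon$. Let $\epsilon\to0$.

\textit{Step 2: transitions.} For $x\le y$ in $[0,\infty)^m$, call $x\to y$ a \textit{transition at weight $\omega$} if $\|y-\omega\one\|\le\|x-\omega\one\|$. Its gain is $\sum_j(y_j-x_j)/\omega$. Let $z_j$ be the point of $[x_j,y_j]$ nearest to $\omega$. The squared distance to $\omega\one$ decreases along the segment from $x$ to $z$, say by $A$. It increases along the segment from $z$ to $y$, by at most $A$. Parametrize both segments by $[0,1]$ so that the squared distance is affine in the parameter.

Suppose that $d$ blocks of $m$ coordinates equal $x$. Bring block $1$ to $z$. Then, for $j=1,\dots,d-1$, bring block $j$ from $z$ to $y$ while bringing block $j+1$ from $x$ to $z$. This is a move, and it leaves $d-1$ blocks equal to $y$.

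Consequently, a chain of $J$ transitions from $0$ with total gain $G_0$ yields moves with total gain at least $(\lfloor t/m\rfloor-J)G_0$. It remains to find chains with $G_0/m$ arbitrarily close to $g(\rho)$.

\textit{Step 3: the chains.} For $\rho\ge4$ take $m=1$. Use $0\to2$ at weight $1$, then go from $2$ to $\rho/2$ by short transitions $x\to y$ at weight $y$, and finish with $\rho/2\to3\rho/2$ at weight $\rho$. The gain tends to $2+\log(\rho/4)+1$ as the short transitions are refined.

For $3\le\rho\le4$ take $m=1$. Use $0\to2$ at weight $1$ and $2\to2\rho-2$ at weight $\rho$. The gain is $4-4/\rho$.

For $\rho\le3$ take $m$ large and $m'=\lfloor m(1+\rho)/4\rfloor$. Raise $m'$ coordinates from $0$ to $2$ at weight $1$. Then raise all $m$ coordinates to $1+\rho$ at weight $\rho$. This is a transition because
\[
m'(\rho-2)^2+(m-m')\rho^2=m\rho^2-4m'(\rho-1)\ge m .
\]
As $m\to\infty$, $G_0/m$ tends to $\frac{1+\rho}{2}(1+\frac1\rho)=g(\rho)$.
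\end{IEEEproof}

\begin{cor}
\label{c:spread}
If $K>t$ streams each have rate at least $R>0$ at a NoE, then
\[
\log\rho(\ur)\ge(K/t-1)R-2 .
\]
Conversely, some channel has a NoE with $K$ single-antenna receivers at rate $R$ and $\log\rho(\ur)\le(\lceil K/t\rceil-1)R$.
\end{cor}
\begin{IEEEproof}
Proposition \ref{p:g} gives $(K-t)R\le t\,g(\rho(\ur))$, so it suffices to check that $g(\rho)\le2+\log\rho$. For $\rho\le3$ we have $g(\rho)-2=(\rho-1)^2/(2\rho)\le1-1/\rho\le\log\rho$. For larger $\rho$ it follows from $\log3>1$.

For the converse, place at most $\lceil K/t\rceil$ streams on each coordinate axis. Give the $j$-th stream on an axis weight $e^{(j-1)R}$ and $c=1-e^{-R}$. The left side of (\ref{e:adm}) is then $e^{(j-1)R}-e^{-R}$, so the sequence is admissible.
\end{IEEEproof}

\subsection{Degraded channels and Rayleigh channels}
We now compare the bounds with two standard families of channels. A channel is \textit{aligned and degraded} (an ADBC) if $H_k=I$ for all $k$ and $N_1\preceq\dots\preceq N_K$ \cite{WSS06}.

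\begin{prop}
At every NoE of an ADBC,
\[
\sum_{k\ge2}v_k\le t\log\big(\max_kr_k/r_1\big).
\]
In particular, for $r_1\ge\dots\ge r_K$ only receiver $1$ can have a positive rate.
\end{prop}
\begin{IEEEproof}
Restricting to the range of ${\bf S}$ compresses each $N_k^{-1}$ and gives an equivalent ADBC of no larger dimension, so we may use (\ref{e:KKT}) with $H_k=I$. Let $m_k=\max_{j\le k}r_j$. For $j<k$ we have $Y_j\preceq M_k$, and hence $D\succeq r_jY_j^{-1}\succeq r_jM_k^{-1}$. By (\ref{e:cost}), a stream of receiver $k\ge2$ with SINR $\beta$ satisfies
\[
\frac{r_k\beta}{1+\beta}=b^HDb\ge m_{k-1}\,b^HM_k^{-1}b=m_{k-1}\beta .
\]
A receiver has at most $t$ streams, so $v_k\le t\log(m_k/m_{k-1})$. Sum over $k$.
\end{IEEEproof}

Let $\Li_2(x)=\sum_{j\ge1}x^j/j^2$ denote the dilogarithm.

\begin{prop}
\label{p:ray}
Let the receivers have one antenna each, i.i.d.\ $\mathcal{CN}(0,1/t)$ channel coefficients, unit noise and equal weights. Impose the sum power constraint $P_{tot}=\gamma t$ with fixed $\gamma>0$, and let $t\to\infty$ with $K/t\to\alpha\in(0,\infty)$. Put $\eta=\gamma/(\gamma+1-e^{-\alpha})$. Then at any NoE, for each $\beta>0$, the following limits hold in probability:
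\begin{align*}
\tfrac1t\,\#\{k:{\rm SINR}_k\ge\beta\}&\to\min\big\{\alpha,\,[\log(\eta+\eta/\beta)]_+\big\},\\
\tfrac1t\textstyle\sum_kv_k&\to\Li_2(\eta)-\Li_2(\eta e^{-\alpha})<\pi^2/6 .
\end{align*}
\end{prop}
\begin{IEEEproof}
Take $r_k=1$, $u_k=H_k^H/\|H_k\|$ and $\nu_k=\|H_k\|^{-2}$. Conditions (\ref{e:KKT}) force $D=I/\mu$ for some $\mu>0$, a tight power constraint, and $Q_k=q_ku_ku_k^H$. With $Z_k=\mu I-S_k$ they give $Z_0=\mu I$ and
\[
q_k=(u_k^HZ_{k-1}u_k-\nu_k)_+,\qquad Z_k=Z_{k-1}-q_ku_ku_k^H .
\]
Receiver $k$ has SINR $c_k/(1-c_k)$ with $c_k=q_k/\mu$.

Run this recursion for an arbitrary $\mu\ge0$. In the spirit of the projection view of water-filling \cite{SPB08}, note that $Z_k$ is the Frobenius projection of $Z_{k-1}$ onto the half-space $\{Z:u_k^HZu_k\le\nu_k\}$. Projections onto convex sets are firmly nonexpansive. For two levels $\mu,\mu'$ this yields
\begin{equation}
\|Z_k-Z_k'\|_F^2+\sum_{j\le k}(q_j-q_j')^2\le t(\mu-\mu')^2 .
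\label{e:firm}
\end{equation}
Taking $\mu'=0$ gives $\|Z_k\|_F^2\le t\mu^2$. Moreover $|\Tr(Z_K-Z_K')|\le t|\mu-\mu'|$, so the total power $\sum_kq_k=t\mu-\Tr Z_K$ is nondecreasing in $\mu$.

Fix a deterministic $\mu>1$ and put $z_k=\Tr Z_k/t$. The vector $u_k$ is uniform on the sphere and independent of $Z_{k-1}$. Given $Z_{k-1}$, the variable $u_k^HZ_{k-1}u_k$ therefore has mean $z_{k-1}$ and variance at most $2\|Z_{k-1}\|_F^2/t^2\le2\mu^2/t$. Also $\mathbb E|\nu_k-1|=O(t^{-1/2})$. Hence, uniformly in $k$,
\[
\mathbb E\,|q_k-(z_{k-1}-1)_+|=O(t^{-1/2}),\qquad z_k=z_{k-1}-q_k/t .
\]
The map $z\mapsto z-(z-1)_+/t$ is $1$-Lipschitz, and its orbit from $\mu$ is $1+(\mu-1)(1-1/t)^k$. Adding at most $K$ errors of expected size $O(t^{-3/2})$, we obtain
\[
\mathbb E\,|q_k-(\mu-1)e^{-k/t}|=O(t^{-1/2}).
\]

Thus $\frac1t\sum_kq_k\to(\mu-1)(1-e^{-\alpha})$ in probability. This limit is strictly increasing in $\mu$ and equals $\gamma$ at $\mu_0=1/(1-\eta)$. By monotonicity of the total power, every equilibrium level $\mu$ tends to $\mu_0$ in probability. By (\ref{e:firm}), $\sum_k|q_k(\mu)-q_k(\mu_0)|\le\sqrt{Kt}\,|\mu-\mu_0|$. At equilibrium we conclude that
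\[
\frac1t\sum_k|c_k-\eta e^{-k/t}|\to0\quad\text{in probability.}
\]

The first limit follows because $\eta e^{-x}$ is strictly decreasing. For the second, all $\nu_k\ge1/2$ with probability tending to one. The numbers $c_k\le(1-\nu_k/\mu)_+$ then stay bounded away from $1$, where $-\log(1-c)$ is Lipschitz. Hence $\frac1t\sum_kv_k$ tends to $-\int_0^\alpha\log(1-\eta e^{-x})\,dx$, which is the stated value.
\end{IEEEproof}

\subsection{Discussion}
The limits found here come from the normalization, that is, from the common multiplier $D$ in (\ref{e:KKT}). Under a covariance constraint, every tuple with $S_K={\bf S}$ is a generalized Nash equilibrium, since a receiver acting alone can only decrease its $Q_k$. That larger class of equilibria has no finite user capacity.

The extremal channels are special. With equal weights, the number of streams per antenna that reach SINR $\beta$ tends to $1+2/\beta$ on the best channels. It is asymptotically below $\log(1+1/\beta)$ in the setting of Proposition \ref{p:ray}. On an ADBC, all streams belong to one receiver.

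Two gaps remain. First, we have not decided between the two values in (\ref{e:cap}) when $x$ is not an integer, and both occur. For $t=1$ the upper value is attained, since (\ref{e:adm}) then reads $Kc<1$. For $t=2$ and three streams at SINR $\beta$, condition (\ref{e:adm2}) forces $|u_1^Hu_2|<\beta^{-1/2}$ and $1-|u_1^Hu_2|<1/\beta$, because $1-|u_1^Hu_2|$ is the smallest eigenvalue of $u_1u_1^H+u_2u_2^H$. This requires $\beta<(3+\sqrt5)/2$, so the lower value is attained for $(3+\sqrt5)/2\le\beta<3$. Second, Proposition \ref{p:gsharp} establishes the optimality of $g(\rho)$ only as $t\to\infty$.

\section{Conclusions}
\label{sec:conc}
Dirty paper coding removes the limit on the number of users of a cooperative broadcast channel, but a limit returns at the normalized equilibria of the broadcast game. For nonincreasing weights, the SINRs beyond the $t$ largest share a budget of $2t-1$, whatever the channel and the power. We matched the resulting user capacity bound to within one receiver for equal weights. For general weights, we found the largest residual rate per antenna of a large array, and it grows only logarithmically with the spread of the weights.

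\end{document}
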